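\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\mathtoolsset{showonlyrefs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Abox}{\mathcal{A}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\post}{\mathrm{post}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}

\title{Open-loop Bayesian input design approaches Shannon capacity on Lie-dense ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

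\begin{abstract}
We ask how fast a parameter can be learned when one open-loop input must serve every system allowed by the prior. The dynamics are deterministic and control-affine, the output is measured in white noise, the prior is comparable to a uniform law on a compact convex set, and the prior-averaged state power is limited. For linear and bilinear systems with bounded inputs, the posterior variance decays at best polynomially. We prove that it can be made to decay exponentially if the state has dimension at least two and the control fields generate a dense Lie algebra on the ensemble. The expected information gain per unit time then comes arbitrarily close to the Shannon capacity of the sensor, which no feedback policy can exceed. This requires a large input amplitude, but one that is independent of the horizon. For a scalar parameter, the best variance exponent tends to one third of the capacity as the amplitude grows. The Lie condition is generic when there are at least two control fields and one is everywhere transverse to a fixed hyperplane. Exponential decay also holds, at every noise level, for the unknown positive gain of a single-input Duffing oscillator with sufficiently weak damping.
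\end{abstract}
\end{frontmatter}

\section{Introduction}

Input design looks for the experiment on a dynamical system that reveals the most about its parameters. In the classical theory, the variance of an estimate is of order $1/T$ over a horizon $T$, and the choice of input improves the constant. See, e.g., \cite{goodwin1977,pronzato2008}, and \cite{rojas2007} for robust designs. Since the best input depends on the unknown parameter, one usually designs for a nominal value and revises the design as data arrive.

\cite{sacchelli2025} proposed to treat the systems allowed by a Bayesian prior as an ensemble driven by a common input, and to average the cost of the experiment over this ensemble. They studied a relaxed variance criterion for a linear system whose input matrix is affine in the parameter. Among their open directions are nonlinear parameter dependence and a deeper link between ensemble control and experiment design. Their maximum principle, like the risk-averse theory of \cite{scagliotti2026}, gives optimality conditions. It does not tell how much an optimal experiment can learn, or how much is lost by fixing the input in advance.

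Information theory provides a ceiling. A sensor with white noise and limited signal power delivers at most $\Lambda$ nats per unit time, where $\Lambda$ is its capacity, even under feedback (\cite{kadota1971}). A transmitter that knows the parameter and can emit arbitrary waveforms reaches this ceiling (\cite{merhav2012}). For a scalar parameter, its best mean square error has exponential order $e^{-\Lambda T/3}$ (\cite{wozencraft1965,burnashev1985}). An experimenter is in a much weaker position: the waveform is produced by a given plant, from a bounded input that cannot depend on the parameter.

In this paper, we show that ensemble controllability closes this gap. We consider deterministic systems with known initial state and a compactly supported prior. If the state has dimension at least two and the control fields generate a dense Lie algebra, then open-loop inputs achieve both exponents up to a factor $1-\varepsilon$, with an amplitude that depends on $\varepsilon$ but not on $T$ (Theorem~\ref{T:main}). At large amplitude, adaptive redesign therefore brings no first-order gain in information. The assumption holds for arbitrarily small perturbations of the linear model with two or more inputs, provided one column of its input matrix never vanishes (Proposition~\ref{P:generic}). Nonlinearity in the state is essential (Proposition~\ref{P:bilinear}). The method also applies to the single-input oscillator of \cite{sacchelli2025}: with a cubic term in the spring and weak enough damping, the optimal variance drops from at least order $1/T$ to $e^{-cT}$ (Theorem~\ref{T:duffing}).

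Two lines of work are closest to ours. The first is the Lie-algebraic theory of ensemble controllability (\cite{agrachev2016,agrachev2022}), from which we take our assumption. It gives no usable bound on the input needed for our signals, which vary on an exponentially small scale in the parameter. We therefore use it only to build a finite alphabet of inputs, at a fixed accuracy, and we concatenate these at random. The second is the use of chaotic maps as analog codes (\cite{chen1998,hen2004,merhav2023}). There the map is prescribed exactly and the parameter is its initial condition. Orbits that separate and later merge are a known obstacle to estimation (\cite{lalley1999}). We overcome it by resetting the state and repeating the experiment with independent inputs, in the spirit of the noiseless identifiability theorem of \cite{sontag2002}; see also \cite{boulle2026}. The control of pairs of trajectories by negative moments of their distance comes from the theory of stochastic flows (\cite{baxendale1988,dolgopyat2004}).

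\section{Input design problem}

\subsection{Setting}

Let $f_0,\dots,f_m$ be smooth maps $(\theta,x)\mapsto f_i^\theta(x)$ from $\R^p\times\R^n$ to $\R^n$. Let $C\in\R^{1\times n}$ be nonzero, $\sigma>0$, and $W$ a standard Brownian motion independent of $\theta$. We consider
\begin{equation}\label{E:system}
\begin{cases}
\dot x^\theta=f_0^\theta(x^\theta)+\sum_{i=1}^m u_i f_i^\theta(x^\theta),\quad x^\theta(0)=0,\\
\mathrm{d}Y=Cx^\theta\diff t+\sigma\diff W .
\end{cases}
\end{equation}
The data are the whole record of $Y$ on $[0,T]$. The averaged measurement of \cite{sacchelli2025} is $Y(T)/T$. The following is assumed throughout, and covers truncated Gaussian priors.

\begin{assumption}
The prior $\mu$ is supported on a compact convex set $\Theta\subset\R^p$ with nonempty interior, on which its density is bounded above and away from zero.
\end{assumption}

We fix a state budget $P>0$ and require
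\begin{equation}\label{E:budget}
\E\left[\frac1T\int_0^T|x^\theta(t)|^2\diff t\right]\leq P .
\end{equation}
Let $\U(T,M)$ be the set of open-loop inputs with $\|u\|_{L^\infty}\leq M$ whose trajectories exist on $[0,T]$ for all $\theta\in\Theta$ and satisfy \eqref{E:budget}. With $\Omega=\{x\in\R^n:|x|^2\leq P\}$, we call an input \emph{safe} if $x^\theta(t)\in\Omega$ for all $t\in[0,T]$ and $\theta\in\Theta$. All the inputs we construct satisfy this stronger constraint.

\textit{Notation.} We write $s(\theta)=Cx^\theta/\sigma\in L^2(0,T)$ and $D(\theta,\theta')=\|s(\theta)-s(\theta')\|$. The letters $K,c$ denote positive constants, independent of $T$, that may change from line to line.

\subsection{The Bayesian criteria}

We use two criteria, without relaxation. The expected information gain $I(u)$ is the mutual information between $\theta$ and $Y$ (\cite{lindley1956}). In the linear Gaussian case, maximizing it is D-optimal design. The expected posterior variance $V(u)=\E[\Tr\Sigma_\post]$ is the least value of $\E|\hat\theta-\theta|^2$ over estimators $\hat\theta$. We set
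\begin{equation}
I^*(T,M)=\sup_{\U(T,M)}I,\qquad V^*(T,M)=\inf_{\U(T,M)}V ,
\end{equation}
and we define the capacity
\begin{equation}
\Lambda=\frac{|C|^2P}{2\sigma^2}.
\end{equation}
A ball of radius $\rho$ has prior mass at most $K\rho^p$. Fano's inequality thus gives, for any estimator,
\begin{equation}\label{E:fano}
I\geq\Prob\big(|\hat\theta-\theta|\leq\rho\big)\log\frac1{K\rho^p}-\log2 .
\end{equation}
Known results imply the following limits, for every system and every amplitude.

\begin{proposition}\label{P:limits}
\begin{enumerate}[label=(\roman*)]
\item Every causal feedback policy satisfying \eqref{E:budget} has $I\leq\Lambda T$ and $V\geq c\,e^{-2\Lambda T/p}$. If such policies achieve $\Prob(|\hat\theta-\theta|\leq e^{-RT})\to1$ as $T\to\infty$, then $R\leq\Lambda/p$.
\item If $p=1$, then $V^*(T,M)\geq e^{-\Lambda T/3-o(T)}$, uniformly in $M$.
\end{enumerate}
\end{proposition}

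\begin{pf}
(i) By \cite{kadota1971}, $2\sigma^2I$ is the time integral of the mean square error of the causal estimate of $Cx^\theta(t)$, with or without feedback. This is at most $|C|^2PT$. The posterior differential entropy is on average at most $\frac p2\log(2\pi eV/p)$, which gives the bound on $V$. The last claim follows from \eqref{E:fano}.

(ii) We use \cite[Theorem 3]{burnashev1985}, also stated in \cite[Section II]{weinberger2017}: if $v\in[0,1]$ is encoded measurably by signals of squared $L^2$ norm at most $A$ and observed in unit white noise, then $\sup_v\E_v|\hat v-v|^2\geq e^{-A/6-o(A)}$, uniformly over encodings and estimators.

Fix $\nu\in(0,1)$ and $u\in\U(T,M)$, and let $\hat\theta$ be the posterior mean. By Markov's inequality, there is a compact $\Theta'$ with $\mu(\Theta')\geq\nu/8$ on which
\begin{equation}
\|s(\theta)\|^2\leq2(1+\nu)\Lambda T,\quad \E_\theta|\hat\theta-\theta|^2\leq4V(u)/\nu .
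\end{equation}
The distribution function $F$ of $\mu(\cdot\mid\Theta')$ is $(K/\nu)$-Lipschitz and maps $\Theta'$ onto $[0,1]$. Encode $v$ by $s(\theta)$, where $\theta$ is its least preimage in $\Theta'$, and estimate it by $F(\hat\theta)$. The worst-case error is at most $KV(u)/\nu^3$. Hence $V(u)\geq e^{-(1+\nu)\Lambda T/3-o(T)}$ for every $\nu$.
\end{pf}

\subsection{Linear and bilinear systems}

Systems that are affine in the state stay far from these limits.

\begin{proposition}\label{P:bilinear}
If each $f_i^\theta$ is affine in $x$ and polynomial in $\theta$, then for each $M$ there is $c>0$ with $V^*(T,M)\geq c/T^3$ for $T\geq1$. For $\dot x=Ax+B^\theta u$ with $B^\theta$ affine in $\theta$, we have $V^*(T,M)\geq c/T$ with $c$ independent of $M$.
\end{proposition}

\begin{pf}
Up to translation and scaling, $\Theta\supset[-1,1]^p$. All integrals below are over this cube. Expand $s(\theta)=\sum_j s_j\,e_j(\theta_1)$ in orthonormal Legendre polynomials, where $s_j$ depends on $\theta_2,\dots,\theta_p$. The map $s$ is entire in $\theta_1$, and Gr\"onwall's lemma bounds it by $e^{KT}$ on any fixed disc. Thus $\|s_j\|\leq e^{KT}2^{-j}$. Moreover $\int\|s\|^2\leq KT$ by \eqref{E:budget}. Splitting the next sum at a large multiple of $T$, we get
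\begin{equation}
\int(1-\theta_1^2)\|\partial_{\theta_1}s\|^2
=\sum_j j(j+1)\int\|s_je_j\|^2\leq KT^3 .
\end{equation}
In the second case only $j\leq1$ occurs, and the bound is $KT$. The Fisher information for $\theta_1$ is $\|\partial_{\theta_1}s\|^2$. The prior dominates a multiple of the law with density proportional to $(1-\theta_1^2)^2$ on the cube, which has finite Fisher information in $\theta_1$. We conclude by applying the van Trees inequality (\cite{gill1995}) to this law, conditionally on the other coordinates, and then Jensen's inequality.
\end{pf}

\section{Ensemble control approach}

\subsection{Capacity theorem statement}

Lie brackets are taken in $x$, at fixed $\theta$, and linear combinations have constant coefficients. Our assumption is a $C^1$, parameter-dependent form of the approximating property of \cite{agrachev2016,agrachev2022}. It places no condition on the drift.

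\begin{assumption}\label{A:lie}
We have $n\geq2$, and the ensemble is \emph{Lie-dense}: the Lie algebra generated by $f_1,\dots,f_m$ is dense in $C^1(\Theta\times\Omega,\R^n)$.
\end{assumption}

\begin{theorem}\label{T:main}
Let Assumption~\ref{A:lie} hold and let $\varepsilon\in(0,1)$. There is $M_\varepsilon$, independent of $\sigma$ and $T$, such that the following holds for $M\geq M_\varepsilon(1+\Lambda)$ and all large $T$.
\begin{enumerate}[label=(\roman*)]
\item $(1-\varepsilon)\Lambda T\leq I^*(T,M)\leq\Lambda T$.
\item There are an input in $\U(T,M)$ and an estimator with
\begin{equation}
\sup_{\theta\in\Theta}\Prob_\theta\Big(|\hat\theta-\theta|>e^{-(1-\varepsilon)\Lambda T/p}\Big)\leq e^{-cT}.
\end{equation}
\item $V^*(T,M)\leq e^{-(1-\varepsilon)\Lambda T/(p+2)}$. For $p=1$,
\begin{equation}
e^{-(1+\varepsilon)\Lambda T/3}\leq V^*(T,M)\leq e^{-(1-\varepsilon)\Lambda T/3}.
\end{equation}
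\end{enumerate}
In each case, the performance is achieved by a safe, piecewise constant input.
\end{theorem}

By Proposition~\ref{P:limits}, the rates in (i) and (ii) are optimal up to the factor $1-\varepsilon$, even among feedback policies of unlimited amplitude.

\begin{remark}
Point (i) extends to an untruncated Gaussian prior if Assumption~\ref{A:lie} holds for every ball $\Theta$ and all trajectories are bounded by a constant independent of $(u,\theta,t)$. Indeed, take the safe input of (ii) for a slightly smaller $P$ and a ball of prior mass close to one. It satisfies \eqref{E:budget}, and \eqref{E:fano} applies.
\end{remark}

We first check that the assumption is not exceptional. The argument is that of \cite{maclane1952} for universal functions.

\begin{proposition}\label{P:generic}
Let $n,m\geq2$, and suppose $\langle\ell,f_1\rangle>0$ on $\Theta\times\Omega$ for some $\ell\in\R^n$. Then Assumption~\ref{A:lie} holds for a residual set of $f_2\in C^\infty(\R^{p+n},\R^n)$, in the compact-open $C^\infty$ topology.
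\end{proposition}

\begin{pf}
Modify $f_1$ outside a neighborhood of $\Theta\times\Omega$ so that $\langle\ell,f_1\rangle>0$ everywhere and $f_1=\ell$ outside a compact set. Its flow from $\ell^\perp$ gives global coordinates, smooth in $\theta$, in which $f_1=\partial_{x_1}$. Let $g$ be a field that is polynomial in $\theta$ and these coordinates, with rational coefficients. Let $j\geq1$. The set of $f_2$ such that
\begin{equation}
\|b\,\mathrm{ad}_{f_1}^Nf_2-g\|_{C^1(\Theta\times\Omega)}<1/j
\end{equation}
for some $b\in\R$ and $N\geq0$ is open. It is also dense. Indeed, given a polynomial field $\Pi$, take $N>\deg\Pi$ and a polynomial $g_N$ with $\partial_{x_1}^Ng_N=g$. Then $\Pi+g_N/b$ belongs to the set for every $b\neq0$. We intersect over all $g$ and $j$.
\end{pf}

For $\dot x=Ax+B^\theta u$ with $B^\theta$ affine, such an $\ell$ exists by convexity as soon as the first column of $B^\theta$ does not vanish on $\Theta$.

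The proof of Theorem~\ref{T:main} rests on a deterministic statement, which prescribes the distance between any two outputs of the ensemble. For $N>0$ and $\Delta\geq0$, let
\begin{equation}
\lambda_N(\Delta)=\min\big(1,\max(0,1+N^{-1}\log\Delta)\big).
\end{equation}
If a gap $\Delta$ grows like $e^{Rt}$ until it reaches size one, then $\lambda_{RT}(\Delta)$ is the fraction of $[0,T]$ that remains afterwards.

\begin{theorem}\label{T:profile}
Let Assumption~\ref{A:lie} hold and let $\varepsilon>0$. There is $M'_\varepsilon$, independent of $\sigma$, such that for every $R>0$ and all large $T$, some safe piecewise constant input with $\|u\|_{L^\infty}\leq M'_\varepsilon(1+R)$ satisfies, for all $\theta,\theta'\in\Theta$,
\begin{gather}
D(\theta,\theta')\leq e^{(1+\varepsilon)RT}|\theta-\theta'|,\label{E:lip}\\
\left|\frac{D(\theta,\theta')^2}{4\Lambda T}-\lambda_{RT}(|\theta-\theta'|)\right|\leq\varepsilon .\label{E:profile}
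\end{gather}
\end{theorem}

The next two subsections do not use Assumption~\ref{A:lie}, and will serve again for the oscillator.

\subsection{Random twist maps}

Let $X$ be the closed unit ball of $\R^n$, $n\geq2$, and $Z=\Theta\times X$, with points $z=(\theta,x)$. Let $a$ be uniformly distributed in a compact box $\Abox$ of a Euclidean space. A \emph{twist family} is a family of maps $F_a^L\colon Z\to\frac12X$, for $L\geq1$, smooth in $(a,z)$, such that:
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item $F_a^L(\theta,\cdot)$ is the restriction of a diffeomorphism of $\R^n$, and $\Lip F_a^L\leq KL$.
\item The first two components of $F_a^L(z)$, read as a complex number, equal $w_a(z)e^{iLq_a(z)}$. Here $w$ is nowhere zero, $q$ is real, and both are smooth on $\Abox\times Z$ and independent of $L$.
\item $q$ is a polynomial of degree at most two in $a$, and
$\max_{a}|\nabla_a(q_a(z)-q_a(z'))|\geq c|z-z'|$.
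\end{enumerate}
In this subsection and the next, $K$ and $c$ depend only on the family, and not on $L$. We set $\psi_a=\arg w_a+Lq_a$, using a smooth argument on the convex set $\Abox\times Z$.

\begin{lemma}\label{L:twist}
For all large $L$, all $z,z'\in Z$ with $d=|z-z'|>0$, and all integers $l\neq0$,
\begin{gather}
\big|\E\,e^{il(\psi_a(z)-\psi_a(z'))}\big|\leq K(|l|Ld)^{-1/2},\label{E:fourier}\\
\E\,|F_a^L(z)-F_a^L(z')|^{-1/4}\leq K\min(1,Ld)^{-1/4}.\label{E:moment}
\end{gather}
\end{lemma}

\begin{pf}
The polynomial $Q(a)=(q_a(z)-q_a(z'))/d$ has $C^2$ norm at most $K$, and $\max|\nabla Q|\geq c$. Its Hessian is constant. After decreasing $c$, there is thus a unit vector $e$ such that either $|\partial_e^2Q|\geq c$, or $|\partial_eQ|\geq c$ on all of $\Abox$. The function $(\psi_a(z)-\psi_a(z'))/(Ld)$ is within $K/L$ of $Q$ in $C^2(\Abox)$, so it satisfies the same alternative with $c/2$. We integrate along lines parallel to $e$. Van der Corput's lemma in the first case, and integration by parts in the second, give \eqref{E:fourier}.

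Let $\Psi$ be the distance from $\psi_a(z)-\psi_a(z')$ to $2\pi\mathbb Z$. For $t\leq1$, the indicator of $\{\Psi\leq t\}$ is at most $Kt$ times the Fej\'er kernel of order $\lfloor1/t\rfloor$. Hence \eqref{E:fourier} yields
\begin{equation}
\Prob(\Psi\leq t)\leq K\big(t+\sqrt{t/(Ld)}\big).
\end{equation}
It follows that $\Prob(\Psi\leq t\min(1,Ld))\leq K\sqrt t$ for all $t>0$. Since $|F_a^L(z)-F_a^L(z')|\geq c\Psi$, integration gives \eqref{E:moment}.
\end{pf}

\subsection{Inputs built from a finite alphabet}

Fix $L$, and identify $X$ with a neighborhood of the origin in the state space by a linear change of coordinates. A \emph{realization} of $F^L$ consists of bounded inputs $u_a$ on $[0,\tau]$, called letters, and a bounded input $u_\circ$ on $[0,\tau_\circ]$, called the reset, with the following properties.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item The map $a\mapsto u_a$ is measurable and takes finitely many values. Under each of these inputs and under $u_\circ$, the trajectories issued from $Z$ stay in $\Omega$. The endpoint maps $\tilde F_a$ and $\tilde F_\circ$ send $Z$ into $X$.
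\item The distance between $(\theta,\tilde F_a(z))$ and $(\theta',\tilde F_a(z'))$ is within a factor $2$ of the distance between $(\theta,F_a^L(z))$ and $(\theta',F_a^L(z'))$.
\item $\Lip\tilde F_\circ\leq L^{-2}$.
\end{enumerate}

\begin{remark}\label{R:robust}
By (T1) and compactness, the maps $z\mapsto(\theta,F^L_a(z))$ are bi-Lipschitz, uniformly in $a$, for fixed $L$. Therefore (R2) and $\tilde F_a(Z)\subset X$ hold whenever $\|\tilde F_a-F_a^L\|_{C^1(Z)}$ is below a threshold that depends only on $L$ and the family.
\end{remark}

Let $H$ be such that $|Cx|\leq H/2$ along all the trajectories in (R1). With $y_a(t,z)$ the noiseless output under $u_a$, we define the \emph{score}
\begin{equation}
b_a(z,z')=\frac1{H^2\tau}\int_0^\tau|y_a(t,z)-y_a(t,z')|^2\diff t\in[0,1].
\end{equation}
A \emph{run} is a concatenation of $k$ letters followed by $k$ resets, and a \emph{word} is a concatenation of $r$ runs. For a word applied from $x(0)=0$, let $\bar b(\theta,\theta')$ be the mean of the scores of its $rk$ letters along the trajectories $x^\theta$ and $x^{\theta'}$.

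\begin{proposition}\label{P:word}
Fix a twist family and $\varepsilon\in(0,\frac12)$. There is $L_\varepsilon$ with the following property. Let $L\geq L_\varepsilon$ and $r\geq10p\varepsilon^{-3}\log L$. Consider a realization of $F^L$ and $b_\pm\in[0,1]$ such that
\begin{equation}\label{E:score}
b_-\leq\E\,b_a(z,z')\leq b_+\quad\text{if }|z-z'|\geq L^{-1/2}.
\end{equation}
Then, for all large $k$, there is a safe word such that, for all $\theta,\theta'$ and $t$, with $\Delta=|\theta-\theta'|$ and $\lambda=\lambda_{k\log L}(\Delta)$,
\begin{gather}
|x^\theta(t)-x^{\theta'}(t)|\leq L^{(1+\varepsilon)k}\Delta,\label{E:wordlip}\\
b_-\lambda-7\varepsilon\leq\bar b(\theta,\theta')\leq b_+\lambda+7\varepsilon .\label{E:wordscore}
\end{gather}
Safety and \eqref{E:wordlip} persist if further resets are appended.
\end{proposition}

\begin{pf}
\textit{Step 1: bounds valid for every word.} Safety follows from (R1). Within a run, let $d_j$ be the distance in $Z$ between $(\theta,x^\theta)$ and $(\theta',x^{\theta'})$ after $j$ letters. For large $L$, (T1) and (R2) give $d_{j+1}\leq L^{1+\varepsilon/2}d_j$. If the two states are within $\Delta$ at the start of the run, then
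\begin{equation}\label{E:growth}
\Delta\leq d_j\leq2L^{(1+\varepsilon/2)j}\Delta .
\end{equation}
By (R3), at the end of the run the states are within
\begin{equation}
\big(2L^{(1+\varepsilon/2)k-2k}+2L^{-2}\big)\Delta\leq\Delta .
\end{equation}
By induction, \eqref{E:growth} holds in every run. The flows of our finitely many inputs are uniformly Lipschitz, so \eqref{E:wordlip} follows for large $k$, also during appended resets.

\textit{Step 2: one pair, one run.} Draw the letters independently. Fix $\theta\neq\theta'$ and a run, and condition on the previous runs. Set
\begin{equation}
\xi_j=(-\log_Ld_j)_+,\quad
\zeta_{j+1}=\big(\xi_{j+1}-(\xi_j-1)_+\big)_+ .
\end{equation}
If $\zeta_{j+1}>0$, then $L^{\zeta_{j+1}}=\min(1,Ld_j)/d_{j+1}$. By (R2) and \eqref{E:moment}, the expectation of $L^{\zeta_{j+1}/4}$ given the first $j$ letters is at most $K$. Thus, for $L\geq L_\varepsilon$,
\begin{equation}
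\Prob(\zeta_1+\dots+\zeta_k>\varepsilon k)\leq(KL^{-\varepsilon/4})^k\leq e^{-k}.
\end{equation}
Let $j_0=\lceil(1-\lambda)k\rceil$. If $\lambda>0$, then $\xi_0\leq j_0$ because $d_0\geq\Delta$. Iterating $\xi_{j+1}\leq(\xi_j-1)_++\zeta_{j+1}$ gives $\xi_{j_0}\leq\zeta_1+\dots+\zeta_{j_0}$. Since $(\xi-1)_+=\xi-\min(\xi,1)$, summing the same inequality from $j_0$ on gives
\begin{equation}
\sum_{j_0\leq j<k}\min(\xi_j,1)\leq\zeta_1+\dots+\zeta_k .
\end{equation}
This also holds if $\lambda=0$, as the sum on the left is empty. Hence, except with probability $e^{-k}$, at most $2\varepsilon k$ indices $j\in[j_0,k)$ have $d_j<L^{-1/2}$.

Let $b_j$ be the score of the letter applied at distance $d_j$, for $0\leq j<k$. By Azuma's inequality, $\sum_{j\geq j_0}b_j$ is within $\varepsilon k$ of the sum of its conditional expectations, except with probability $2e^{-\varepsilon^2k/2}$. These expectations satisfy \eqref{E:score} when $d_j\geq L^{-1/2}$.

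Indices $j<j_0$ exist only if $\lambda<1$, in which case $\Delta\leq L^{-(1-\lambda)k}$. For $j\leq(1-\lambda-\varepsilon)k$, \eqref{E:growth} then gives $d_j\leq2L^{-\varepsilon k/2}$. Therefore $\sum_{j<j_0}b_j\leq\varepsilon k+o(k)$, uniformly in the pair.

Call the run \emph{bad} if its mean score lies outside $[b_-\lambda-5\varepsilon,\,b_+\lambda+5\varepsilon]$. For large $k$, we have shown that this has conditional probability at most $3e^{-\varepsilon^2k/2}$.

\textit{Step 3: all pairs.} For a given pair, the probability that at least $\varepsilon r$ runs are bad is at most
\begin{equation}
2^r3^re^{-\varepsilon^3rk/2}\leq6^rL^{-5pk}.
\end{equation}
Take an $L^{-2k}$-net of $\Theta$ with $O(L^{2pk})$ points. By a union bound, for large $k$ some word has fewer than $\varepsilon r$ bad runs for every pair of net points. It satisfies \eqref{E:wordscore} on the net, with $6\varepsilon$ in place of $7\varepsilon$. Moving an arbitrary pair to the net changes $\bar b$ by $O(L^{(\varepsilon-1)k})$, by \eqref{E:wordlip}, and changes $\lambda$ by $O(L^{-k})$. This proves \eqref{E:wordscore}.
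\end{pf}

The proof never compares a long trajectory with the one generated by the ideal maps $F_a^L$. This is why letters of fixed accuracy, hence of fixed amplitude, serve for all horizons.

\subsection{Realization on the ensemble}

We need a $C^1$ version of the approximation theorem in \cite[Theorem 5.1]{agrachev2022}.

\begin{lemma}\label{L:approx}
Let Assumption~\ref{A:lie} hold. Consider a finite concatenation of flows of smooth $\theta$-dependent fields, and a compact set $Z'$ whose trajectories stay in $\Theta\times\operatorname{int}\Omega$. On any prescribed time interval, the system $\dot x=\sum_{i=1}^mv_if_i^\theta(x)$ admits piecewise constant controls that keep $Z'$ in $\Theta\times\operatorname{int}\Omega$, and whose endpoint maps converge to that of the concatenation uniformly on $Z'$, with their first derivatives in $(\theta,x)$.
\end{lemma}

\begin{pf}
Flows depend continuously on fields in the $C^1$ topology, so we may assume that the fields belong to the Lie algebra. Regard $\theta$ as a constant state variable and lift the fields to the tangent bundle. The lift preserves brackets, and uniform convergence of lifted flows is $C^1$ convergence of flows. The product formulas
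\begin{equation}
\begin{aligned}
e^{t(f+g)}&=\lim_{N}\big(e^{tf/N}e^{tg/N}\big)^N,\\
e^{t[f,g]}&=\lim_{N}\big(e^{-hg}e^{-hf}e^{hg}e^{hf}\big)^N,\quad h=\sqrt{t/N},
\end{aligned}
\end{equation}
hold uniformly on compact sets, with convergence of the intermediate trajectories. Induction on Lie polynomials reduces each flow to flows of $\pm f_1,\dots,\pm f_m$. Since there is no drift, time can be rescaled.
\end{pf}

\begin{pf}(Proof of Theorem~\ref{T:profile}.)
It suffices to prove the result for small $\varepsilon$, with errors $O(\varepsilon)$ whose constants are absolute. We rotate coordinates so that $Cx=|C|x_1$.

\textit{The twist family.} Let $a=(\phi,a',a'')$ range over $[0,2\pi]\times[0,1]^p\times[2,3]^n$, and let $\gamma=1/(8\sqrt n)$. With $\mathrm{Rot}$ the rotation in the first two coordinates, set
\begin{equation}
\begin{aligned}
q_a(z)&=\langle a',\theta\rangle+|x+a''|^2,\\
F_a^L(z)&=\gamma\,\mathrm{Rot}\big(\phi+Lq_a(z)\big)(x+a'').
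\end{aligned}
\end{equation}
This map is composed of three flows: a translation, a rotation whose speed depends on $\theta$ and the radius, and a contraction. They keep $X$ in the ball of radius $4\sqrt n$. Properties (T1) and (T2) hold, with $|w_a|\geq\gamma$. So does (T3), because
$\nabla_a(q_a(z)-q_a(z'))=(0,\theta-\theta',2(x-x'))$.
We fix $L\geq L_\varepsilon$ so large that Lemma~\ref{L:twist} holds with $KL^{-1/4}\leq\varepsilon$.

\textit{The alphabet.} Identify $X$ with the ball of radius $\varrho=\gamma\varepsilon\sqrt P$ in the state space. Choose a smooth function $g$ with $|g|\leq(1-\varepsilon)\sqrt P$ and $g(t)=(1-\varepsilon)\sqrt P\sign t$ for $|t|\geq\varepsilon\gamma\varrho$. Let $G$ be the time-one flow of $g(x_2)\partial_{x_1}$. Its role is to display the sign of $x_2$ to the sensor.

Using Lemma~\ref{L:approx}, we choose a control $v_a$ on $[0,1]$ for the driftless system, in three parts. It approximates $G\circ F_a^L$ on $[0,\varepsilon]$, vanishes on $[\varepsilon,1-\varepsilon]$, and approximates $G^{-1}$ on $[1-\varepsilon,1]$. We also choose $v_\circ$ on $[0,\varepsilon]$ approximating $x\mapsto L^{-3}x$. All trajectories stay in $\operatorname{int}\Omega$. We take the approximations fine enough that Remark~\ref{R:robust} and (R3) hold with a margin, and that the state is at distance less than $\varepsilon\sqrt P$ from $G\circ F_a^L(z)$ during $[\varepsilon,1-\varepsilon]$. These conditions are open in $a$, so finitely many controls suffice.

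Now apply $u_a(t)=\tau^{-1}v_a(t/\tau)$ to \eqref{E:system}, and define $u_\circ$ likewise, with $\tau_\circ=\varepsilon\tau$. In the time $t/\tau$, the drift becomes $\tau f_0$. Hence there is $\tau_1>0$ such that all the above conditions persist for $\tau\leq\tau_1$. Each such $\tau$ gives a realization, with $H=2|C|\sqrt P$.

\textit{The score.} Let $\chi=\sign\sin$. During the middle part of a letter, $x_1$ is within $3\varepsilon\sqrt P$ of $\sqrt P\chi(\psi_a(z))$, unless $|\sin\psi_a(z)|<\varepsilon$. The latter has probability $O(\varepsilon)$, since $\phi$ is uniform. Thus
\begin{equation}
\E\,b_a(z,z')=\tfrac12-\tfrac12\E\big[\chi(\psi_a(z))\chi(\psi_a(z'))\big]+O(\varepsilon).
\end{equation}
Integrating first in $\phi$, the expectation on the right equals
\begin{equation}
\sum_{l\neq0}|\hat\chi_l|^2\,\E\,e^{il(\psi_a(z)-\psi_a(z'))},
\end{equation}
where $\sum|\hat\chi_l|^2=1$. By \eqref{E:fourier}, its modulus is at most $\varepsilon$ when $|z-z'|\geq L^{-1/2}$. So \eqref{E:score} holds with $b_\pm=\frac12\pm O(\varepsilon)$.

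\textit{The time scale.} Let $r_0=\max(10p\varepsilon^{-3},1/\tau_1)\log L$, and
\begin{equation}
r=\Big\lceil r_0+\frac{r_0}R\Big\rceil,\quad
\tau=\frac{\log L}{(1+\varepsilon)rR},\quad
k=\Big\lfloor\frac{RT}{\log L}\Big\rfloor .
\end{equation}
Then $\tau\leq\tau_1$. The amplitude is proportional to $1/\tau$, so it is at most $M'_\varepsilon(1+R)$, with $M'_\varepsilon$ independent of $R$, $T$ and $\sigma$. The word of Proposition~\ref{P:word} lasts $k\log L/R=T-O(1)$. We complete it up to time $T$ with resets, truncating the last one. Letters occupy a fraction $1-O(\varepsilon)$ of the horizon, and $H^2/\sigma^2=8\Lambda$. Consequently
\begin{equation}
D(\theta,\theta')^2=8\Lambda T\big(\bar b(\theta,\theta')+O(\varepsilon)\big).
\end{equation}
Since $\lambda_{k\log L}-\lambda_{RT}\to0$ uniformly, \eqref{E:wordscore} gives \eqref{E:profile} with error $O(\varepsilon)$. Finally, \eqref{E:wordlip} gives \eqref{E:lip} with $2\varepsilon$ for large $T$.
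\end{pf}

\subsection{Estimation of the parameter}

The remaining arguments are standard in Gaussian signal detection. Let $\hat\theta$ maximize the likelihood over a finite set $\Net\subset\Theta$. Let $\theta$ be the true parameter and $\theta_0$ a nearest point of $\Net$. Set
\begin{equation}
\mathcal G(\vartheta)=\int_0^T\big(s(\vartheta)-s(\theta_0)\big)\diff W .
\end{equation}
The log-likelihood ratio of $\vartheta$ to $\theta_0$ equals
\begin{equation}
\mathcal G(\vartheta)-\tfrac12D(\vartheta,\theta_0)^2+\langle s(\vartheta)-s(\theta_0),s(\theta)-s(\theta_0)\rangle .
\end{equation}
Suppose that $D(\vartheta,\theta_0)D(\theta,\theta_0)\leq1$ for all $\vartheta\in\Net$. Then
\begin{equation}\label{E:mle}
\hat\theta=\vartheta\ \Longrightarrow\ \mathcal G(\vartheta)\geq\tfrac12D(\vartheta,\theta_0)^2-1 ,
\end{equation}
and Markov's inequality applied to $e^{\mathcal G(\vartheta)/2}$ yields
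\begin{equation}\label{E:pair}
\Prob_\theta(\hat\theta=\vartheta)\leq2e^{-D(\vartheta,\theta_0)^2/8}.
\end{equation}

\begin{pf}(Proof of Theorem~\ref{T:main}.)
Let $1/\nu$ be a large integer and $\eta=\nu^2/10$. We apply Theorem~\ref{T:profile} with accuracy $\eta$ and a rate $R\leq\Lambda$ chosen below. The amplitude is then at most $M'_\eta(1+\Lambda)$. Let $\Net$ be a maximal $e^{-(1+2\eta)RT}$-separated subset of $\Theta$. By \eqref{E:lip}, $D(\theta,\theta_0)\leq e^{-\eta RT}$, while $D^2\leq8\Lambda T$ everywhere. So \eqref{E:mle} and \eqref{E:pair} hold for large $T$. All estimates below are uniform in $\theta$.

For $\lambda\in\{\eta,2\eta,\dots,1\}$, let $\Net_\lambda$ be the set of $\vartheta\in\Net$ with $\lambda_{RT}(|\vartheta-\theta_0|)\in[\lambda-\eta,\lambda]$. These sets cover $\Net$. For large $T$ and $\vartheta,\vartheta'\in\Net_\lambda$, volume comparison and \eqref{E:profile} give
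\begin{equation}
\begin{gathered}
|\vartheta-\theta|\leq Ke^{-(1-\lambda)RT},\quad
\#\Net_\lambda\leq Ke^{p(\lambda+2\eta)RT},\\
D(\vartheta,\theta_0)^2\geq4\Lambda T(\lambda-2\eta),\\
D(\vartheta,\vartheta')^2\leq4\Lambda T(\lambda+2\eta).
\end{gathered}
\end{equation}

We start with (iii), taking $R=\Lambda/(2p+4)$. By \eqref{E:pair}, the contribution of $\Net_\lambda$ to $\E_\theta|\hat\theta-\theta|^2$ is at most $Ke^{-E_\lambda T}$, where
\begin{equation}
\begin{aligned}
E_\lambda&=2(1-\lambda)R-p(\lambda+2\eta)R+\tfrac12\Lambda(\lambda-2\eta)\\
&\geq\frac{\Lambda}{p+2}-2\eta\Lambda .
\end{aligned}
\end{equation}
Summing over $\lambda$ gives the upper bound on $V^*$, if $\nu$ is small in terms of $\varepsilon$ and $p$. The lower bound for $p=1$ is in Proposition~\ref{P:limits}.

For (ii), take $R=(1-\nu)^2\Lambda/p$. We compare $\mathcal G$ on a nonempty $\Net_\lambda$ with independent centered Gaussian variables of variance $2\Lambda T(\lambda+2\eta)$. The Sudakov--Fernique inequality (\cite[Chapter 2]{adler2007}) gives
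\begin{equation}
\begin{aligned}
\E\max_{\Net_\lambda}\mathcal G&\leq\sqrt{4\Lambda T(\lambda+2\eta)\log\#\Net_\lambda}\\
&\leq2(1-\nu)\Lambda T(\lambda+3\eta).
\end{aligned}
\end{equation}
By \eqref{E:mle}, $\hat\theta\in\Net_\lambda$ requires this maximum to reach $2\Lambda T(\lambda-2\eta)-1$. For $\lambda\geq\nu$, that level exceeds the expectation by at least
\begin{equation}
2\Lambda T(\nu\lambda-5\eta)-1\geq\nu^2\Lambda T-1 .
\end{equation}
All variances are at most $8\Lambda T$, so the Borell--TIS inequality bounds the probability of this event by $e^{-cT}$. Outside the union of these finitely many events,
\begin{equation}
|\hat\theta-\theta|\leq Ke^{-(1-\nu)^3\Lambda T/p}.
\end{equation}
For small $\nu$, this proves (ii) and, by \eqref{E:fano}, the lower bound in (i). The upper bound is in Proposition~\ref{P:limits}.
\end{pf}

\section{The damped oscillator}

Assumption~\ref{A:lie} needs at least two inputs, but the drift of a single-input system can supply the twist. We take the example of \cite{sacchelli2025}, with measured velocity and unknown gain, and add a cubic term:
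\begin{equation}\label{E:duffing}
\begin{cases}
\dot x_1=x_2,\qquad Cx=x_2,\\
\dot x_2=-\kappa x_1-\beta x_1^3-\delta x_2+(1+\theta)u .
\end{cases}
\end{equation}
For $\beta=0$, Proposition~\ref{P:bilinear} gives $V^*\geq c/T$ at every amplitude.

\begin{theorem}\label{T:duffing}
Let $\Theta\subset(-1,\infty)$, $\kappa,P,M>0$ and $\beta\neq0$. There is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0)$ and every $\sigma>0$, system \eqref{E:duffing} satisfies $V^*(T,M)\leq e^{-cT}$ for some $c>0$ and all large $T$. The bound is achieved by safe inputs.
\end{theorem}

\begin{pf}
\textit{The twist family.} We use maps of the type introduced by \cite{ikeda1979}. View $X$ as the unit disc of $\mathbb C$, and let $g=1+\theta$. Let $\Abox\subset\mathbb C$ be a unit square on which $g|a|\geq2$ for all $\theta\in\Theta$. Set $K_0=2+\max g|a|$, and define $S$ by $e^{S/2}=2K_0$. With $\pm$ the sign of $\beta$, let
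\begin{equation}
F_a^L(\theta,x)=e^{-S/2}(x+ga)\,e^{\pm iL|x+ga|^2}.
\end{equation}
Properties (T1) and (T2) hold. Moreover
\begin{equation}
\nabla_a\big(q_a(z)-q_a(z')\big)=\pm2\big(gx-g'x'+(g^2-g'^2)a\big).
\end{equation}
The maximum of its modulus over $\Abox$ controls $|g^2-g'^2|$ and $|gx-g'x'|$, hence $|z-z'|$. This is (T3).

\textit{Averaging.} Let $\omega=\sqrt\kappa$. Given $L$, define $\varrho>0$ by $3|\beta|\varrho^2(1-e^{-S})=8\omega L$. We introduce a complex amplitude $\alpha$ and a complex control $v$ through
\begin{equation}
\begin{aligned}
x_1-ix_2/\omega&=\varrho\sqrt\delta\,\alpha\,e^{i\omega t},\\
u(t)&=2\omega\varrho\,\delta^{3/2}\operatorname{Re}\big(iv(\delta t)e^{i\omega t}\big).
\end{aligned}
\end{equation}
Where $v$ is constant, $\dot\alpha$ equals $\delta$ times a smooth $2\pi/\omega$-periodic field. In the slow time $t'=\delta t$, the averaged equation is
\begin{equation}\label{E:averaged}
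\frac{\mathrm d\alpha}{\mathrm dt'}=-\frac\alpha2+i\,\frac{3\beta\varrho^2}{8\omega}|\alpha|^2\alpha+gv .
\end{equation}
We apply the periodic averaging theorem (\cite[Chapter 2]{sanders2007}) to the system together with its variational equations. For piecewise constant $v$, the flow converges to that of \eqref{E:averaged} in $C^1(Z)$ as $\delta\to0$, uniformly on bounded intervals of slow time.

\textit{The alphabet.} For the letter $a$, take $v=a/h$ on $[0,h]$ and $v=0$ on $(h,S]$. Solutions of \eqref{E:averaged} issued from $X$ then satisfy $|\alpha|\leq K_0-1$. As $h\to0$, the first part converges in $C^1$ to the translation by $ga$. Solving \eqref{E:averaged} with $v=0$, we find that the limit trajectory is
\begin{equation}
\alpha(t')=e^{(S-t')/2}F_a^{L(t')}(z),\quad L(t')=L\,\frac{1-e^{-t'}}{1-e^{-S}} .
\end{equation}
It ends at $F_a^L(z)$. For the reset, take $v=0$ during a slow time $S'$. Its averaged endpoint map fixes $0$ and has Lipschitz constant at most $e^{-S'/2}(1+4L)$. We choose $S'$ to make this smaller than $L^{-2}/2$.

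We round $a$ to a fine finite grid. We also round the physical durations to multiples of $2\pi/\omega$, so that all letters and resets start and end in the same frame. Taking $h$ small and then $\delta$ small, Remark~\ref{R:robust} gives a realization with $H=2K_0\omega\varrho\sqrt\delta$. The state is $O(\sqrt\delta)$ and the input is $O(\delta^{3/2})$, so both constraints hold for small $\delta$.

\textit{The score.} In the same limits, the score converges uniformly to
\begin{equation}
\frac1{8K_0^2S}\int_0^Se^{S-t'}\big|F_a^{L(t')}(z)-F_a^{L(t')}(z')\big|^2\diff t' .
\end{equation}
For $t'\geq S/2$ we have $L(t')\geq L/2$. If $L$ is large and $|z-z'|\geq L^{-1/2}$, then \eqref{E:moment} and Jensen's inequality bound the expected integrand below on $[S/2,S]$ by a positive constant. Thus \eqref{E:score} holds with $b_+=1$ and some $b_->0$ that is \emph{independent of $L$}. We may therefore choose, in this order, $\varepsilon=b_-/28$, a large $L\geq L_\varepsilon$, then $S'$, the grid, $h$ and $\delta_0$.

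\textit{Estimation.} Fix $\delta<\delta_0$ and $\sigma>0$. Take $r$ as in Proposition~\ref{P:word}, and so large that
\begin{equation}
r\tau H^2b_-\geq96\,\sigma^2\log L .
\end{equation}
Let $k=\lfloor T/(r(\tau+\tau_\circ))\rfloor$, and complete the resulting word with resets. If $|\theta-\theta'|\geq L^{-k/2}$, then $\lambda\geq\frac12$, so $\bar b\geq b_-/4$ and $D(\theta,\theta')^2\geq24k\log L$. Let $\Net$ be a maximal $L^{-2k}$-separated subset of $\Theta$. By \eqref{E:wordlip}, inequality \eqref{E:pair} applies for large $T$, and
\begin{equation}
\E_\theta|\hat\theta-\theta|^2\leq KL^{-k}+KL^{2k}L^{-3k}.
\end{equation}
Since $k$ grows linearly with $T$, the result follows.
\end{pf}

\section{Conclusion}

On a Lie-dense ensemble, one open-loop input can make the plant encode its own parameters. At large amplitude, it gathers information at almost the best rate allowed to any policy, while keeping every system of the prior within the state constraint. The optimal variance then decays exponentially, which is impossible for linear and bilinear systems under bounded open-loop inputs.

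Several questions are not settled here. For $p\geq2$, we only place the large-amplitude variance exponent between $\Lambda/(p+2)$ and $2\Lambda/p$. For the oscillator, we prove that the exponent is positive without identifying it. The thresholds $M_\varepsilon$ and $\delta_0$ are not explicit, and the estimator searches a set of exponential size. Finally, the construction amplifies disturbances as well as parameter differences, so it relies on an exact model with no process noise. It would be useful to know how much of the gain survives when such noise is small.

\end{document}
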